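\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\renewcommand{\algorithmicrequire}{\textbf{Initialization:}}
\renewcommand{\algorithmicensure}{\textbf{In round $t\geq 1$ do:}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\In}{In}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Dimension-Free Asymptotic Consensus in Rooted Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents that must converge to a common point in the convex hull of their initial positions in~$\IR^d$.
Their communication graph is directed and may change in every round, but always has a rooted spanning tree.
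The fastest algorithms known for this setting halve the distance between the agents every $n-1$ rounds in dimensions one and two.
In all higher dimensions, the known bounds are more than twice as large.

We show that $n-\frac32+\frac1{2n}$ rounds per halving suffice in the long run, in every dimension and for all norms at once, against a known lower bound of $n-2$.
This is an improvement even on the real line.
It requires neither identifiers nor knowledge of~$n$, but it uses messages that grow with time.

We also give bounds for every relative precision~$\eps$ whose lower-order term is only $O(n)$ and does not depend on~$d$.
Agents that have identifiers and know~$n$ need at most $(n-\frac32+\frac1{2n})\log_2\frac1\eps+O(n)$ rounds.
With either one of these two assumptions, they need at most $(n-1)\log_2\frac1\eps+O(n)$ rounds.

Finally, the bound for anonymous agents is an instance of a general reduction.
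In any rooted network model with known~$n$, a one-dimensional algorithm that stays in the range of its inputs can be lifted to every dimension at the price of $9(n-1)$ additional rounds.
In general, a linear price cannot be avoided.
\end{abstract}

\section{Introduction}

In the asymptotic consensus problem, agents repeatedly exchange messages and adjust their positions so as to approach a common point in the convex hull of the positions they started from.
Positions are vectors in many applications, from robot gathering to distributed learning, and their dimension~$d$ can be large.
When the communication graph is picked anew in each round from a given set of directed graphs, the problem is solvable precisely if all these graphs are rooted, i.e., have a rooted spanning tree~\cite{CBFN15}.
This article is about how fast it can be solved in such networks.

The standard route to fast algorithms is the amortization technique of Charron-Bost, F\"ugger, and Nowak~\cite{CBFN16a}: the $n$ agents relay positions for $n-1$ rounds, after which each agent moves to a central point of the positions it has collected.
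On the line, the midpoint halves the distance between the agents each time.
In~\cite{CBFN16b}, the same authors extended this bound to the plane and introduced the Amortized Centroid algorithm, which reaches relative precision~$\eps$ in dimension~$d$ within $(n-1)\lceil\log_{(d+1)/d}\frac1\eps\rceil$ rounds.
That is about $0.69\,d\,(n-1)$ rounds per halving.

Later work found better central points for the Euclidean norm.
The MidExtremes algorithm of F\"ugger and Nowak~\cite{FN18} gives about $10.4\,(n-1)$ rounds per halving in any dimension.
Aab, Melnyk, and Schmid~\cite{AMS26}, building on~\cite{Mel26}, recently obtained $3.42\,(n-1)$ with the center of the smallest enclosing ball, and somewhat less for small~$d$.
For every $d\ge3$, the best of these bounds exceeds $2.4\,(n-1)$.
On the other side, F\"ugger, Nowak, and Schwarz~\cite{FNS21} proved that $n-2$ rounds per halving are necessary.
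All of these amortized algorithms need to know~$n$.

We reduce the gap to about half a round.
Let $\lambda_n>1$ and $\tau_n$ be defined by
\begin{equation}\label{eq:lambda}
\lambda_n^{\,n-1}+\lambda_n^{\,n-2}=4
\qquad\text{and}\qquad
\tau_n=\frac1{\log_2\lambda_n}\,.
\end{equation}
Then $\tau_n\le n-\frac32+\frac1{2n}$.
Our main result is that the convergence rate $1/\lambda_n$, i.e., $\tau_n$ rounds per halving, is attained in every dimension and in every norm.
If the agents have identifiers and know~$n$, our HalfStep algorithm reaches precision~$\eps$ within $\lceil\tau_n\log_2\frac{22}\eps\rceil$ rounds (Theorem~\ref{thm:half}).
Anonymous agents that know nothing about the network achieve the same rate, with a larger lower-order term (Theorem~\ref{thm:restart}).

With only one of the two assumptions, we match the one-dimensional bound of~\cite{CBFN16a} up to $O(n)$ rounds.
The Replay algorithm uses identifiers but no knowledge of~$n$, and takes at most $\lceil(n-1)\log_2\frac{18}\eps\rceil$ rounds (Theorem~\ref{thm:replay}).
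For anonymous agents that know~$n$, which is the setting of~\cite{CBFN16b}, we obtain $(n-1)(\lceil\log_2\frac1\eps\rceil+9)$ rounds.
This last bound comes from a reduction that applies in each rooted network model separately, and lifts any one-dimensional algorithm that stays in the range of its inputs (Theorem~\ref{thm:lift}).

Our algorithms do not look for a central point, and the analysis uses no geometry beyond the triangle inequality.
The starting observation is that an agent knows the roots of all past rounds, with at most $n-1$ exceptions.
Imagine a point that, in every round, moves a little toward the place where the current roots believe it to be.
Each agent can replay the motion of this point, skipping the rounds that it has missed.
With the right step size, the errors caused by these omissions decay exponentially.

Some ingredients have been used before for other problems.
Detecting the roots of past rounds is a basic tool for exact consensus under stability assumptions~\cite{BRS12,WSS19}.
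Counting arguments in which a root forces some set to grow appear in~\cite{CBFN15} and in the linear bound on broadcast time of El-Hayek, Henzinger, and Schmid~\cite{EHS23}.
For anonymous agents we use the fact, central to the history trees of Di Luna and Viglietta~\cite{DV22}, that classes of indistinguishable agents split at most $n-1$ times.

The speed is paid for with memory.
Except in the reduction, messages carry the history of the execution.
Hence there is no conflict with the lower bounds of~\cite{AMS26}, which concern memoryless algorithms.

Section~\ref{sec:model} sets up the model and recalls the known bounds.
Section~\ref{sec:roots} describes what agents know about past roots.
Sections~\ref{sec:replay} and~\ref{sec:half} present the Replay and the HalfStep algorithm.
Section~\ref{sec:anon} treats anonymous networks, and Section~\ref{sec:conclusion} lists what remains open.

\section{The Model}\label{sec:model}

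We use the model of~\cite{CBFN16b}.
There are $n\ge2$ deterministic agents, forming the set $[n]=\{1,\dots,n\}$, which operate in synchronous rounds $t=1,2,\dots$.
Round~$t$ has a directed \emph{communication graph}~$G_t$ on~$[n]$ with a self-loop at every node.
Each agent~$p$ sends one message, receives the set of messages sent by its in-neighbors $\In_t(p)$ in~$G_t$, and updates its state.
For $I\subseteq[n]$, we write $\In_t(I)=\bigcup_{p\in I}\In_t(p)$, which is a superset of~$I$.

A \emph{network model} is a nonempty set~$\mathcal N$ of communication graphs, and a \emph{communication pattern} is any sequence $(G_t)_{t\ge1}$ of graphs in~$\mathcal N$.
A \emph{root} of a graph is a node from which all nodes can be reached.
A graph is \emph{rooted} if it has a root, and a network model or an execution is rooted if all its graphs are.

An algorithm is \emph{anonymous} if all agents run the same code and the initial state of an agent depends only on its initial position.
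We say that the agents \emph{have identifiers} if their initial states also contain pairwise distinct names.
These names carry no information about~$n$.

\subsection{Asymptotic Consensus}

The state of agent~$p$ at the end of round~$t$ includes a \emph{position} $x_p(t)\in\IR^d$, the initial position being $x_p(0)$.
An algorithm \emph{solves asymptotic consensus} in~$\mathcal N$ if, in every execution with a communication pattern in~$\mathcal N$, all positions converge to one point of the convex hull of the initial positions.

We call an algorithm \emph{confined} if the positions never leave this convex hull.
Convex combination algorithms and their amortized versions are confined, and so are all algorithms in this article.
In a confined algorithm, an agent that has heard, directly or indirectly, only from agents with initial position~$v$ is at~$v$.
Indeed, it has the same state as if all agents had started at~$v$.

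\subsection{Convergence Rate and Convergence Time}

Given an execution of a confined algorithm and a seminorm $\norm{\cdot}$ on~$\IR^d$, let
\[
\Delta(t)=\sup\big\{\norm{x_p(s)-x_q(s')}\ :\ p,q\in[n],\ s,s'\ge t\big\}\,.
\]
Thus $\Delta(0)$ is the diameter of the initial positions.
For $0<\eps<1$, the \emph{convergence time} $T(\eps)$ is the least~$t$ such that $\Delta(t)\le\eps\,\Delta(0)$ for all executions and all seminorms.
The \emph{convergence rate} is
\[
\varrho=\limsup_{t\to\infty}\ \sup\big(\Delta(t)/\Delta(0)\big)^{1/t},
\]
with the supremum taken over all executions and seminorms such that $\Delta(0)>0$.
A confined algorithm with $\varrho<1$ solves asymptotic consensus.

Upper bounds on these quantities are also upper bounds on the ones of the same name in~\cite{CBFN16b}.
There, the convergence time refers to the seminorms $u\mapsto|u_k|$ only, and the limit in the rate is taken in each execution separately.
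Uniformity over executions matters for algorithms with memory: the MinMax algorithms of~\cite{CBM21} stabilize in every rooted execution, but not within a bounded time.

\subsection{Known Bounds}

Amortization rests on the following fact, which we also use in Section~\ref{sec:anon}.

\begin{prop}[\cite{CBFN15}]\label{prop:nonsplit}
The product of $n-1$ rooted communication graphs is nonsplit.
That is, for any $n-1$ consecutive rounds of a rooted execution and any agents $p$ and~$q$, there is an agent whose state before these rounds has reached both $p$ and~$q$ at their end.
\end{prop}

In every rooted network model with known~$n$, the anonymous Amortized MidPoint algorithm has $T(\eps)\le(n-1)\lceil\log_2\frac1\eps\rceil$ in dimension one, with two real numbers per message~\cite{CBFN16a}.
The Amortized Centroid algorithm has $\varrho\le1-\frac1{n(d+1)}$ in dimension~$d$~\cite{CBFN16b}.

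In the model of all rooted graphs with $n\ge4$, every confined algorithm has $T(\eps)\ge(n-2)\log_2\frac1\eps$, already in dimension one.
This follows from the lower bound of~\cite{FNS21} for approximate consensus by letting the agents decide in round~$T(\eps)$.
For $n=2$, the optimal rate is~$1/3$~\cite{CBFN16a,FNS21}.

\section{Roots of Past Rounds}\label{sec:roots}

Fix a rooted execution, and let $R_t$ be the set of roots of~$G_t$.
A set~$I$ of agents is \emph{closed} in~$G_t$ if $\In_t(I)=I$.

\begin{lem}\label{lem:closed}
The set $R_t$ is closed in~$G_t$ and is contained in every nonempty closed set.
In particular, if $I\ne\emptyset$ and $R_t\not\subseteq I$, then $|\In_t(I)|>|I|$.
\end{lem}
\begin{proof}
An in-neighbor of a root is a root.
A path that ends in a closed set lies entirely in that set, and every root has a path to every node.
\end{proof}

For a nonempty set~$I$ and $0\le s\le t$, define $P_s(I,t)$ by $P_t(I,t)=I$ and $P_{s-1}(I,t)=\In_s(P_s(I,t))$.
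These are the agents whose state at the end of round~$s$ has reached a member of~$I$ by the end of round~$t$.
We say that $(I,t)$ \emph{misses} round $s\in\{1,\dots,t\}$ if $R_s\not\subseteq P_s(I,t)$, and we let $\mu_t(I)$ be the number of rounds that it misses.
Then $\mu_0(I)=0$ and
\begin{equation}\label{eq:mu}
\mu_t(I)=\begin{cases}
\mu_{t-1}(\In_t(I)) & \text{if } R_t\subseteq I,\\
\mu_{t-1}(\In_t(I))+1 & \text{otherwise.}
\end{cases}
\end{equation}

\begin{lem}\label{lem:miss}
For every $t\ge0$ and every nonempty set~$I$, we have $\mu_t(I)\le n-|I|$.
\end{lem}
\begin{proof}
Use induction on~$t$. In the second case of~\eqref{eq:mu}, Lemma~\ref{lem:closed} gives $|\In_t(I)|\ge|I|+1$.
\end{proof}

The \emph{view} $\omega_p(0)$ consists of the initial position of~$p$ and its identifier, if any.
For $t\ge1$, we set
\[
\omega_p(t)=\Big(\omega_p(t-1),\ \big\{\omega_q(t-1):q\in\In_t(p)\big\}\Big)\,.
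\]
Thus $\omega_p(t)$ \emph{contains} the views $\omega_q(s)$ with $s\le t$ and $q\in P_s(\{p\},t)$.
Agents maintain their views by sending them in every round.
If equal subviews are stored once, a view of round~$t$ takes at most $n$ initial views and $O(n^2t)$ further bits.

Suppose that the agents have identifiers.
The views of the members of~$I$ in round~$t$ then reveal their in-neighbors in~$G_t$, as well as the views of $\In_t(I)$ in round $t-1$.
By Lemma~\ref{lem:closed}, we have $R_t\subseteq I$ exactly if $I$ has a nonempty closed subset, in which case $R_t$ is the smallest one.
Hence \emph{the views of~$I$ in round~$t$ determine whether $R_t\subseteq I$ and, if so, the set~$R_t$}.
By~\eqref{eq:mu}, they also determine~$\mu_t(I)$.

\section{The Replay Algorithm}\label{sec:replay}

In this section, the agents have identifiers and no other information about the network.
We attach a point $z_t(I)$ to every round~$t$ and every nonempty set~$I$ of agents.
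Let $z_0(I)$ be the average of the initial positions of the members of~$I$.
Given step sizes $\gamma_t\in[0,1]$, let
\begin{equation}\label{eq:z}
z_t(I)=\begin{cases}
(1-\gamma_t)\,z_{t-1}(\In_t(I))+\gamma_t\,z_{t-1}(R_t) & \text{if } R_t\subseteq I,\\[2pt]
z_{t-1}(\In_t(I)) & \text{otherwise.}
\end{cases}
\end{equation}
The set $[n]$ misses no round.
We call $c_t=z_t([n])$ the \emph{reference point}, and think of $z_t(I)$ as the estimate that $I$ has of~$c_t$.

Roots that have missed few rounds have an accurate estimate, and may pull harder.
Accordingly, the \emph{Replay algorithm} uses the step sizes
\begin{equation}\label{eq:gamma}
\gamma_t=\max\Big\{\frac1t,\ \beta\big(\mu_{t-1}(R_t)\big)\Big\}\,,
\qquad\text{where } \beta(0)=1 \text{ and } \beta(k)=1-2^{-1/k} \text{ for } k\ge1\,.
\end{equation}

\begin{algorithm}[h]
\small
\begin{algorithmic}[1]
\REQUIRE{}
  \STATE $x_p\gets$ initial position of $p$; $\omega_p\gets(x_p,\text{identifier of }p)$
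\ENSURE{}
  \STATE send $\omega_p$ and receive $\omega_q$ from all $q\in\In_t(p)$
  \STATE $\omega_p\gets\big(\omega_p,\{\omega_q:q\in\In_t(p)\}\big)$
  \STATE $x_p\gets z_t(\{p\})$, computed from $\omega_p$ by \eqref{eq:mu}, \eqref{eq:z}, and \eqref{eq:gamma}
\end{algorithmic}
\caption{Replay algorithm for agent $p$}
\label{algo:replay}
\end{algorithm}

Line~4 of Algorithm~\ref{algo:replay} can be carried out because, by induction on~$t$, the views of~$I$ in round~$t$ determine~$z_t(I)$.
Indeed, $\gamma_t$ and $z_{t-1}(R_t)$ are needed only if $R_t\subseteq I$, and then $R_t$ and its views in round $t-1$ are available.
The evaluation follows one backward chain of sets from $(\{p\},t)$ and at most one from each $(R_s,s-1)$, so it takes a number of arithmetic operations polynomial in $n$, $t$, and~$d$.
Every $z_t(I)$ is a convex combination of initial positions, with coefficients that depend only on the communication pattern.
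In particular, the algorithm is confined and coordinate-free.

Define the \emph{lag} of a communication pattern as $E=\max_{t,I}\mu_t(I)$.
Some singleton misses round~1, so Lemma~\ref{lem:miss} gives $1\le E\le n-1$.

\begin{thm}\label{thm:replay}
Suppose that the agents have identifiers.
In every rooted execution with lag~$E$, in every dimension, and for every seminorm, the Replay algorithm satisfies
\[
\Delta(t)\le18\cdot2^{-t/E}\,\Delta(0)\qquad\text{for all } t\ge0\,.
\]
It thus solves asymptotic consensus in every rooted network model, without knowledge of~$n$, with $\varrho\le2^{-1/(n-1)}$ and $T(\eps)\le\big\lceil(n-1)\log_2\frac{18}\eps\big\rceil$.
\end{thm}

The algorithm adapts to favorable patterns.
If, for every~$s$, each root of~$G_s$ reaches all agents during rounds $s+1,\dots,s+k$, then only the last $k$ rounds can be missed, and $E\le k$.

\subsection{Convergence Proof}\label{sec:replayproof}

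Fix an execution and a seminorm.
There is nothing to prove if $\Delta(0)=0$, so we scale the seminorm to have $\Delta(0)=1$.
Any two of the points $z_t(I)$ are then at distance at most~$1$.
When the round~$t$ is understood, we abbreviate $I^-=\In_t(I)$.

Let $D_t(I)=\norm{z_t(I)-c_t}$.
From~\eqref{eq:z}, we get
\begin{align}
\norm{c_t-c_{t-1}}&=\gamma_t\,D_{t-1}(R_t)\,,\label{eq:move}\\
D_t(I)&=(1-\gamma_t)\,D_{t-1}(I^-) &&\text{if } R_t\subseteq I,\label{eq:seen}\\
D_t(I)&\le D_{t-1}(I^-)+\norm{c_t-c_{t-1}} &&\text{if } R_t\not\subseteq I.\label{eq:missed}
\end{align}

The plan is as follows.
We first show that the error $D_t(I)$ is $O(1/t)$ per missed round.
After $O(E)$ rounds, this is enough to start an invariant that decays exponentially.
The first lemma, which we use again in Section~\ref{sec:half}, converts such an invariant into a bound on~$\Delta(t)$.

\begin{lem}\label{lem:tail}
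Let $\lambda>1$, $h=\lambda-1$, and $L=\lceil1/h\rceil$.
\begin{enumerate}
\item[(a)] We have $1/(Lh)\le\eu\,\lambda^{-L}$.
\item[(b)] Let $Y\ge2$. If $\norm{x_p(t)-c_t}\le Y\lambda^{-t}$ for all $p$ and $t\ge L$, and $\norm{c_t-c_{t-1}}\le Yh\lambda^{-t}$ for all $t>L$, then $\Delta(t)\le2Y\lambda^{-t}$ for all $t\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $1/L\le h$ and $(L-1)h<1$.
The function $u\mapsto(1+u)^L/u$ is nonincreasing for those $u>0$ that satisfy $(L-1)u\le1$.
Hence $\lambda^L/h\le L(1+1/L)^L\le\eu L$, which is~(a).

For $s\ge t\ge L$, summing the bounds $Yh\lambda^{-r}=Y(\lambda^{-(r-1)}-\lambda^{-r})$ over $t<r\le s$ gives $\norm{c_s-c_t}\le Y(\lambda^{-t}-\lambda^{-s})$.
So $\norm{x_p(s)-c_t}\le Y\lambda^{-t}$, which proves~(b) for $t\ge L$.
For $t<L$, we have $\lambda^t\le\eu^{ht}\le\eu\le2Y$ and $\Delta(t)\le1$.
\end{proof}

Let $C=1/(1-\ln2)$.

\begin{lem}\label{lem:warm}
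For every $t\ge0$ and every nonempty set~$I$, we have $t\,D_t(I)\le C\mu_t(I)$.
\end{lem}
\begin{proof}
We use induction on~$t$, the case $t=0$ being trivial.
If $R_t\subseteq I$, then \eqref{eq:seen} and $\gamma_t\ge1/t$ give $tD_t(I)\le(t-1)D_{t-1}(I^-)\le C\mu_t(I)$.

Suppose that $R_t\not\subseteq I$.
If $t=1$, then $D_1(I)\le1\le C\mu_1(I)$.
If $t\ge2$, we claim that
\[
(t-1)\,\gamma_t\,D_{t-1}(R_t)\le C\ln2\,.
\]
When $\gamma_t=1/t$, the left side is at most $1\le C\ln 2$.
Otherwise $\gamma_t=\beta(k)$ with $k=\mu_{t-1}(R_t)$, and by induction the left side is at most $Ck\beta(k)\le C\ln2$.
With \eqref{eq:move} and~\eqref{eq:missed}, the claim yields
\[
(t-1)\,D_t(I)\le C\big(\mu_t(I)-1\big)+C\ln2=C\mu_t(I)-1\,.
\]
Adding $D_t(I)\le1$ completes the step.
\end{proof}

For the rest of this section, let $\lambda=2^{1/E}$, let $h$ and $L$ be as in Lemma~\ref{lem:tail}, and let $Y=\eu\,C$.
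The next lemma is the reason why the agents need not know~$E$: the same function~$\beta$ is large enough and small enough for all values of~$E$.

\begin{lem}\label{lem:beta}
For every integer $k$ with $0\le k\le E$, we have $\beta(k)\,(\lambda^k-1)\le1-1/\lambda\le\beta(k)$.
\end{lem}
\begin{proof}
This is clear for $k=0$.
For $k\ge1$, let $\xi=2^{1/k}\ge\lambda$.
Then $\beta(k)=1-1/\xi\ge1-1/\lambda$.
Since $\xi^k-1=1$, we also have
\[
\beta(k)=\frac1{\xi+\xi^2+\dots+\xi^k}\le\frac1{\lambda+\lambda^2+\dots+\lambda^k}=\frac{1-1/\lambda}{\lambda^k-1}\,.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:inv}
We have $D_t(I)\le Y\lambda^{-t}\big(\lambda^{\mu_t(I)}-1\big)$ for all $t\ge L$ and all nonempty~$I$.
Moreover, $\norm{c_t-c_{t-1}}\le Yh\lambda^{-t}$ for all $t>L$.
\end{lem}
\begin{proof}
For $t=L$, Lemma~\ref{lem:warm}, Bernoulli's inequality, and Lemma~\ref{lem:tail}(a) give
\[
D_L(I)\le\frac{C\mu_L(I)}L\le\frac{C\big(\lambda^{\mu_L(I)}-1\big)}{Lh}\le Y\lambda^{-L}\big(\lambda^{\mu_L(I)}-1\big)\,.
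\]
Let $t>L$, assume the first assertion for $t-1$, and let $k=\mu_{t-1}(R_t)$.
Since $t\ge1+1/h$, we have $1/t\le1-1/\lambda$.
By Lemma~\ref{lem:beta}, it follows that $\gamma_t=\beta(k)\ge1-1/\lambda$ and, with~\eqref{eq:move}, that
\[
\norm{c_t-c_{t-1}}\le Y\lambda^{-(t-1)}\beta(k)(\lambda^k-1)\le Yh\lambda^{-t}\,.
\]
If $R_t\subseteq I$, then $D_t(I)\le D_{t-1}(I^-)/\lambda$ by~\eqref{eq:seen}, and $\mu_t(I)=\mu_{t-1}(I^-)$, so the bound carries over.
Otherwise, \eqref{eq:missed} gives
\[
D_t(I)\le Y\lambda^{-t}\Big(\lambda\big(\lambda^{\mu_t(I)-1}-1\big)+\lambda-1\Big)=Y\lambda^{-t}\big(\lambda^{\mu_t(I)}-1\big)\,.\qedhere
\]
\end{proof}

Since $\lambda^{\mu_t(I)}\le\lambda^E=2$, Lemma~\ref{lem:inv} supplies both hypotheses of Lemma~\ref{lem:tail}(b).
As $2Y=2\eu/(1-\ln2)<18$, Theorem~\ref{thm:replay} follows.

\section{Beyond the MidPoint Rate: The HalfStep Algorithm}\label{sec:half}

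We now assume that the agents have identifiers and know~$n$.
A missed round can then carry information.
If $I=[n]\setminus\{v\}$ and $R_t\not\subseteq I$, then $v$ must be a root, and $\In_t(I)=[n]$ by Lemma~\ref{lem:closed}.
So the views of~$I$ determine both $c_{t-1}$ and $z_{t-1}(\{v\})$.
If $v$ is the only root, the reference point is pulled toward $z_{t-1}(\{v\})$, and if all agents are roots, it stays where it is.
The set~$I$ can hedge between these two extremes by taking half a step.

Let $\lambda=\lambda_n$ be given by~\eqref{eq:lambda}, and let $h=\lambda-1$, $L=\lceil1/h\rceil$, and $\gamma=1-1/\lambda$.
The \emph{HalfStep algorithm} is Algorithm~\ref{algo:replay} with two changes.
First, the step sizes are $\gamma_t=1/t$ for $t\le L$ and $\gamma_t=\gamma$ for $t>L$.
Second, if $t>L$, $I=[n]\setminus\{v\}$, and $R_t\not\subseteq I$, then \eqref{eq:z} is replaced by
\begin{equation}\label{eq:half}
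z_t(I)=\Big(1-\frac\gamma2\Big)\,z_{t-1}([n])+\frac\gamma2\,z_{t-1}(\{v\})\,.
\end{equation}
As before, the views of~$I$ in round~$t$ determine $z_t(I)$, which is a convex combination of the initial positions that occur in these views.

\begin{thm}\label{thm:half}
Suppose that the agents have identifiers and know~$n$.
In every rooted execution, in every dimension, and for every seminorm, the HalfStep algorithm satisfies
\[
\Delta(t)\le22\,\lambda_n^{-t}\,\Delta(0)\qquad\text{for all } t\ge0\,.
\]
It thus solves asymptotic consensus in every rooted network model with $\varrho\le1/\lambda_n<2^{-1/(n-1)}$ and
\[
T(\eps)\le\Big\lceil\tau_n\log_2\frac{22}\eps\Big\rceil\,,\qquad\text{where}\quad\tau_n\le n-\frac32+\frac1{2n}\,.
\]
\end{thm}

For $n=2$, this is the optimal rate~$1/3$.
For $n=3$, it is $2/(\sqrt{17}-1)\approx0.640$, whereas the bound for Amortized MidPoint on the line is $1/\sqrt2\approx0.707$.

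\subsection{Convergence Proof}

We keep the normalization $\Delta(0)=1$ and the notation $c_t$ and $I^-$ of Section~\ref{sec:replayproof}.
For the half step to be useful whatever the set of roots is, $z_{t-1}(R_t)$ must be close to the midpoint of $z_{t-1}(\{v\})$ and~$c_{t-1}$.
We therefore control, for nonempty sets $I\subseteq J$, the length of the whole path from $z_t(I)$ through $z_t(J)$ to the reference point:
\[
S_t(I,J)=\norm{z_t(I)-z_t(J)}+\norm{z_t(J)-c_t}\,.
\]
Note that $I^-\subseteq J^-$.
If $R_t\subseteq I$, then all three points are pulled toward $z_{t-1}(R_t)$, and so
\begin{equation}\label{eq:Sseen}
S_t(I,J)=(1-\gamma_t)\,S_{t-1}(I^-,J^-)\,.
\end{equation}

\begin{lem}\label{lem:warm2}
For $0\le t\le L$ and nonempty $I\subseteq J$, we have $t\,S_t(I,J)\le2(n-|I|)$.
\end{lem}
\begin{proof}
We use induction on~$t$, the case $t=0$ being trivial.
If $R_t\subseteq I$, the step follows from~\eqref{eq:Sseen}.
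Otherwise $|I^-|\ge|I|+1$.
For every nonempty set~$K$, we can write $z_t(K)=(1-\frac1t)z_{t-1}(K^-)+\frac1t\,y_K$, where $y_K$ is $z_{t-1}(R_t)$ or $z_{t-1}(K^-)$.
The points $y_I$, $y_J$, and $y_{[n]}$ are at distance at most~$1$ from each other.
Hence $tS_t(I,J)\le(t-1)S_{t-1}(I^-,J^-)+2\le2(n-|I|)$.
\end{proof}

Define $\varphi(0)=0$ and $\varphi(w)=\frac12\lambda^{w-1}(\lambda+1)-1$ for integers $w\ge1$.
This function is increasing, and $\varphi(n-1)=1$ by~\eqref{eq:lambda}.
Furthermore,
\begin{equation}\label{eq:phi}
\frac{\varphi(1)}\lambda=\frac\gamma2
\qquad\text{and}\qquad
\frac{\varphi(w)}\lambda=\varphi(w-1)+\gamma\quad\text{for } w\ge2\,.
\end{equation}
For $w\ge1$, we also have $\varphi(w)\ge\big(1+(w-1)h\big)(1+h/2)-1\ge wh/2$.
Let $Y=4\eu$.

\begin{lem}\label{lem:inv2}
We have $S_t(I,J)\le Y\lambda^{-t}\varphi(n-|I|)$ for all $t\ge L$ and all nonempty $I\subseteq J$.
Moreover, $\norm{c_t-c_{t-1}}\le Yh\lambda^{-t}$ for all $t>L$.
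\end{lem}
\begin{proof}
Write $w=n-|I|$.
By Lemmas~\ref{lem:warm2} and~\ref{lem:tail}(a),
\[
S_L(I,J)\le\frac{2w}L\le\frac{4\varphi(w)}{Lh}\le Y\lambda^{-L}\varphi(w)\,.
\]
Let $t>L$ and assume the first assertion for $t-1$.
Set $U=Y\lambda^{-(t-1)}$, $c=c_{t-1}$, and $y=z_{t-1}(R_t)$.
For every $v\in R_t$, the induction hypothesis for $\{v\}\subseteq R_t$ reads
\begin{equation}\label{eq:root}
\norm{z_{t-1}(\{v\})-y}+\norm{y-c}\le U\,.
\end{equation}
In particular, $\norm{c_t-c}=\gamma\norm{y-c}\le\gamma U=Yh\lambda^{-t}$, which is the second assertion.

Suppose that rule~\eqref{eq:half} applies to a set $K=[n]\setminus\{v\}$.
Then $v\in R_t$, and
\[
z_t(K)-c=\frac\gamma2\big(z_{t-1}(\{v\})-c\big)\,,\qquad
z_t(K)-c_t=\frac\gamma2\Big(\big(z_{t-1}(\{v\})-y\big)+(c-y)\Big)\,.
\]
By~\eqref{eq:root}, it follows that
\begin{equation}\label{eq:hedge}
\norm{z_t(K)-c}\le\gamma U/2\qquad\text{and}\qquad\norm{z_t(K)-c_t}\le\gamma U/2\,.
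\end{equation}

We have to show that $S_t(I,J)\le U\varphi(w)/\lambda$.
If $R_t\subseteq I$, this follows from~\eqref{eq:Sseen} and the monotonicity of~$\varphi$.
If $R_t\not\subseteq I$ and $w=1$, then $J=I$ or $J=[n]$.
In both cases $S_t(I,J)=\norm{z_t(I)-c_t}$, and we conclude by \eqref{eq:hedge} and~\eqref{eq:phi}.

It remains to consider $R_t\not\subseteq I$ and $w\ge2$.
Here $n-|I^-|\le w-1$, so by~\eqref{eq:phi} it suffices to prove
\begin{equation}\label{eq:goal}
S_t(I,J)\le S_{t-1}(I^-,J^-)+\gamma U\,.
\end{equation}
Let $a=z_{t-1}(I^-)$ and $b=z_{t-1}(J^-)$.
Then $z_t(I)=a$ and $S_{t-1}(I^-,J^-)=\norm{a-b}+\norm{b-c}$.
There are three possibilities for~$J$.
\begin{enumerate}
\item If $R_t\subseteq J$, then $\norm{z_t(J)-c_t}=(1-\gamma)\norm{b-c}$ and
\[
\norm{a-z_t(J)}\le\norm{a-b}+\gamma\norm{b-y}\le\norm{a-b}+\gamma\norm{b-c}+\gamma U\,.
\]
Adding the two gives~\eqref{eq:goal}.
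\item If $R_t\not\subseteq J$ and $|J|\le n-2$, then $z_t(J)=b$, and \eqref{eq:goal} follows from $\norm{c_t-c}\le\gamma U$.
\item If $R_t\not\subseteq J$ and $|J|=n-1$, then $b=c$, and \eqref{eq:hedge} gives
\[
S_t(I,J)\le\norm{a-c}+\norm{c-z_t(J)}+\norm{z_t(J)-c_t}\le\norm{a-c}+\gamma U\,,
\]
which is~\eqref{eq:goal}.\qedhere
\end{enumerate}
\end{proof}

Taking $I=J=\{p\}$ in Lemma~\ref{lem:inv2} and applying Lemma~\ref{lem:tail}(b), we get $\Delta(t)\le8\eu\,\lambda^{-t}\le22\,\lambda^{-t}$.
To bound~$\tau_n$, let $\ell=\ln\lambda_n$.
Equation~\eqref{eq:lambda} is equivalent to
\[
\big(n-\tfrac32\big)\,\ell+\ln\cosh(\ell/2)=\ln2\,.
\]
Since $0\le\ln\cosh u\le u^2/2$, we have $\ell\le\ln2/(n-\frac32)$ and
\[
\tau_n=\frac{\ln2}\ell\le n-\frac32+\frac\ell8\le n-\frac32+\frac{\ln2}{8n-12}\le n-\frac32+\frac1{2n}<n-1\,.
\]
This completes the proof of Theorem~\ref{thm:half}.

\section{Anonymous Networks}\label{sec:anon}

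Without identifiers, distinct agents may have the same view, and an agent may be mistaken about the roots of a round.
Such mistakes are limited to a few rounds.
Throughout this section, let $m=n-1$.

Call round~$s$ \emph{regular} if $\omega_p(s-1)=\omega_q(s-1)$ implies $\omega_p(s)=\omega_q(s)$ for all $p$ and~$q$.
The converse implication always holds.
So the number of distinct views never decreases, and it increases in every round that is not regular.
Hence \emph{all but at most $m$ rounds of an execution are regular}.

\subsection{Known Network Size: Reduction to Dimension One}\label{sec:lift}

Running a one-dimensional algorithm in each coordinate may lead outside the convex hull when $d\ge3$~\cite{CBFN16b}.
We run it instead on the \emph{weights} of a list of points.
The roots of past rounds provide a list in which at least half of the weights are agreed upon from the outset.

A nonempty set~$W$ of views of round $s\ge1$ is \emph{self-contained} if, for every $(\alpha,A)\in W$, each element of~$A$ is the first component of some member of~$W$.

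\begin{lem}\label{lem:self}
If round~$s$ is regular, then $W_s=\{\omega_q(s):q\in R_s\}$ is self-contained and is included in every self-contained subset of $\{\omega_q(s):q\in[n]\}$.
\end{lem}
\begin{proof}
The first claim holds because $R_s$ is closed.
Let $W$ be a self-contained subset, and let $Q=\{q:\omega_q(s)\in W\}$.
If $r\in\In_s(Q)$, then $\omega_r(s-1)=\omega_q(s-1)$ for some $q\in Q$, and regularity gives $r\in Q$.
Thus $Q$ is closed, and $R_s\subseteq Q$ by Lemma~\ref{lem:closed}.
\end{proof}

Let $\mathcal A$ be a confined one-dimensional algorithm.
Its \emph{lifted version} has four stages.
Each agent keeps a \emph{label} in $\IR^d\cup\{\bot\}$ for every index $s\in\{1,\dots,6m\}$, and does not move before the last stage.

\begin{enumerate}
\item \emph{Observe} ($6m$ rounds).
The agents exchange their views.
Then each agent considers, for each index~$s$, the set of views of round~$s$ contained in its own.
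If this set has a least self-contained subset~$W$ with respect to inclusion, the label for~$s$ is the average of the distinct initial positions occurring in~$W$.
Otherwise it is~$\bot$.
\item \emph{Spread} ($2m$ rounds).
The agents send their labels in each round.
An agent whose label for~$s$ is~$\bot$, and which receives exactly one distinct point as a label for~$s$, adopts this point.
\item \emph{Filter} ($m$ rounds).
The agents send their labels in each round.
An agent that receives a label for~$s$ different from its own, where $\bot$ counts as a label, sets its label for~$s$ to~$\bot$.
\item \emph{Weigh} (from the end of round $9m$ on).
For each~$s$, the agents run a copy of~$\mathcal A$, with input~$0$ if their label for~$s$ is~$\bot$ and input~$1$ otherwise.
They also relay all labels other than~$\bot$.
If $g_{p,s}(t)$ is the value of~$p$ in copy~$s$, and $v_s$ is the point relayed for~$s$, then
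\begin{equation}\label{eq:weigh}
x_p(t)=\frac{\sum_s g_{p,s}(t)\,v_s}{\sum_s g_{p,s}(t)}\,,
\end{equation}
where terms of weight zero are left out.
\end{enumerate}

The third stage follows the familiar pattern of reductions from multivalued to binary agreement~\cite{TC84}.

\begin{thm}\label{thm:lift}
Let $\mathcal N$ be a rooted network model, and suppose that the agents know~$n$.
Let $\mathcal A$ be a confined algorithm that solves asymptotic consensus in~$\mathcal N$ in dimension one, with convergence time~$T_{\mathcal A}$.
Then its lifted version is confined and solves asymptotic consensus in~$\mathcal N$ in every dimension, with
\[
T(\eps)\le T_{\mathcal A}(\eps)+9(n-1)\,.
\]
It is anonymous if $\mathcal A$ is.
In particular, the lifted Amortized MidPoint algorithm is anonymous and has $T(\eps)\le(n-1)\big(\lceil\log_2\frac1\eps\rceil+9\big)$.
\end{thm}
\begin{proof}
Call an index \emph{good} if all agents have the same label for it after Stage~2, and this label is not~$\bot$.
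We first show that at least $3m$ indices are good.

Consider an index~$s$ such that round~$s$ is regular; there are at least $5m$ such regular indices.
By Lemma~\ref{lem:self}, the only label for~$s$ other than~$\bot$ that Stage~1 can produce is the point computed from~$W_s$.
Agent~$p$ obtains this point unless $(\{p\},6m)$ misses round~$s$.
By Lemma~\ref{lem:miss}, each agent thus has the label~$\bot$ for at most $m$ regular indices, and this remains true throughout Stage~2.

Choose one root in each round of Stage~2.
Let $s$ be a regular index that is not good.
In each round whose chosen root starts with the point for~$s$, some edge leads from an agent that has the point to one that does not, so the number of holders grows.
As it never reaches~$n$, there are at most $m$ such rounds.
In the other rounds, of which there are at least~$m$, the chosen root starts with the label~$\bot$ for~$s$.
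Over all regular indices and all $2m$ rounds, the chosen roots start with at most $2m^2$ labels~$\bot$.
So at most $2m$ regular indices are not good, and at least $3m$ indices are good.

Stage~3 does not affect good indices.
An agent keeps a point as its label for~$s$ only if every agent that it hears from during this stage, directly or indirectly, started the stage with that point.
By Proposition~\ref{prop:nonsplit}, at most one point~$v_s$ survives for each index~$s$.

In Stage~4, an agent that has not received~$v_s$ has heard only from agents with input~$0$ in copy~$s$, so its weight for~$s$ is~$0$.
All weights lie in $[0,1]$, and those of good indices are always~$1$.
Therefore \eqref{eq:weigh} is well defined, can be computed by~$p$, and lies in the convex hull of the initial positions.

Finally, let $x$ and $x'$ be two positions taken in rounds at least $9m+T_{\mathcal A}(\eps)$, with weights $g_s$ and~$g'_s$.
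Then $|g_s-g'_s|\le\eps$ for all~$s$.
Summing over the indices with a surviving point, we have $\sum_sg'_s(v_s-x')=0$, and hence
\[
x-x'=\frac{\sum_s(g_s-g'_s)(v_s-x')}{\sum_sg_s}\,.
\]
Good indices do not contribute to the numerator.
It thus has at most $3m$ nonzero terms, each of seminorm at most $\eps\,\Delta(0)$.
The denominator is at least~$3m$, so $\norm{x-x'}\le\eps\,\Delta(0)$.
The positions converge to a common limit because the weights do.
\end{proof}

A confined algorithm in dimension~$d$ can conversely be run on a line.
So, for known~$n$, the infimum of the convergence rates of confined algorithms in a given rooted network model does not depend on the dimension.

The lifted Amortized MidPoint algorithm is coordinate-free, and its messages do not grow with time.
They consist of at most $n$ points and $O(n^3)$ bits in Stage~1, and of $6m$ labels and at most $12m$ real numbers afterwards.
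For comparison, the Amortized Centroid algorithm sends up to $n$ points per message.

On the line, $T(1/2)\le n-1$ is achievable.
The following bound therefore shows that the additive term in Theorem~\ref{thm:lift} cannot be replaced by~$o(n)$.

\begin{prop}\label{prop:gap}
Let $n\ge4$ and $d\ge3$.
In the model of all rooted graphs, every confined algorithm has $T(1/2)\ge\lfloor(3n-7)/2\rfloor$, even if the agents have identifiers and know~$n$.
\end{prop}
\begin{proof}
Let $e_1,e_2,e_3$ be the first three unit vectors, and let $k=\lfloor(n-1)/2\rfloor$.
Agent~$p_1$ starts at~$e_1$.
Arrange the other agents in two disjoint directed paths that leave~$p_1$, each with at least $k$ of them.
The agents on these paths start at $e_2$ and~$e_3$, respectively, and the paths end at agents $p_2$ and~$p_3$.
After $k-1$ rounds with this graph, each~$p_i$ has heard only from agents that started at~$e_i$.

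Name the remaining agents $a_1,\dots,a_{n-3}$.
For $i\in\{1,2,3\}$, let $H_i$ be the rooted graph with edges from~$p_i$ to the other two of $p_1,p_2,p_3$, from these three agents to~$a_1$, and from each~$a_j$ to~$a_{j+1}$.
Continue the execution with $n-3$ rounds of~$H_i$.
By induction on~$j$, the state of~$a_j$ after at most $j$ of these rounds does not depend on~$i$.
So the position of~$a_{n-3}$ in round $k+n-4$ is a point of the triangle $e_1e_2e_3$ that does not depend on~$i$.

Choose~$i$ such that the $i$\textsuperscript{th} component of this point is at most~$1/3$.
In~$H_i$, agent~$p_i$ hears from no other agent, so it is still at~$e_i$.
For the seminorm $u\mapsto|u_i|$, we get $\Delta(0)=1$ and $\Delta(k+n-4)\ge2/3$.
Hence $T(1/2)\ge k+n-3=\lfloor(3n-7)/2\rfloor$.
\end{proof}

\subsection{Unknown Network Size}\label{sec:restart}

We finally show that the rate $1/\lambda_n$ needs neither of the two assumptions of Theorem~\ref{thm:half}.
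The agents restart the HalfStep algorithm in longer and longer blocks of rounds, using views as identifiers and an estimate in place of~$n$.
The estimate may stay below~$n$ forever, which the next lemma makes harmless.

\begin{lem}\label{lem:complete}
Suppose that, in a rooted execution with identifiers, the view $\omega_p(t)$ contains at most $\nu$ identifiers.
Then it also occurs in a rooted execution with exactly $\nu$ agents with distinct identifiers, all of whose initial positions occur in~$\omega_p(t)$.
\end{lem}
\begin{proof}
Write $P_s=P_s(\{p\},t)$.
Take the agents of~$P_0$, and add $\nu-|P_0|$ agents with new identifiers and initial position~$x_p(0)$.
In round $s\le t$, the agents of~$P_s$ keep their in-neighbors, and all other agents hear from everyone.
After round~$t$, use complete graphs.
By induction on~$s$, the agents of~$P_s$ have the same views in round~$s$ as before.

In the new graph of round $s\le t$, a nonempty closed set either consists of all agents or is a subset of~$P_s$.
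In the latter case, it is closed in~$G_s$ and contains~$R_s$.
So any two nonempty closed sets intersect.
The graph thus has only one strongly connected component without incoming edges, which means that it is rooted.
\end{proof}

In the \emph{Restart algorithm}, the agents maintain their anonymous views.
Let $\nu_p(t)$ be the largest number of distinct views of a single round that are contained in~$\omega_p(t)$, or~$2$ if this number is~$1$.
Then
\begin{equation}\label{eq:nu}
2\le\nu_q(t-1)\le\nu_p(t)\le n\qquad\text{for all } q\in\In_t(p)\,.
\end{equation}
Time is divided into consecutive blocks of $1,2,3,\dots$ rounds, and agents move only at the end of a block.
Consider the block of rounds $b+1,\dots,b+j$.

For $b\le t\le b+j$, the \emph{truncation} of $\omega_p(t)$ is obtained by treating each view $\omega_q(b)$ contained in it as an initial view, with identifier $\omega_q(b)$ and position~$x_q(b)$.
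This position is a function of~$\omega_q(b)$.
If the truncation is a view in some rooted execution of $\nu_p(t)$ agents with distinct identifiers, the \emph{candidate} $y_p(t)$ is the position that the HalfStep algorithm for $\nu_p(t)$ agents assigns to it.
Otherwise $y_p(t)=x_p(b)$.
In both cases, $y_p(t)$ is determined by $\omega_p(t)$ and lies in the convex hull of the positions of round~$b$.

At the end of the block, each agent considers the views $\omega_q(t)$ with $t\ge b$ that are contained in its own.
It selects those with the least value $\nu_q(t)$ and, among them, those with the largest~$t$.
It then moves to the average of their candidates.

\begin{thm}\label{thm:restart}
The Restart algorithm is anonymous and uses no knowledge of~$n$.
In every rooted execution, in every dimension, and for every seminorm, it satisfies
\[
\Delta(t)\le\lambda_n^{-t+5n^2\sqrt t}\,\Delta(0)\qquad\text{for all } t\ge0\,.
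\]
It thus solves asymptotic consensus in every rooted network model with $\varrho\le1/\lambda_n$.
\end{thm}
\begin{proof}
The convex hull of the positions never grows, so $\Delta(t)$ is the diameter of the positions of round~$t$.
Call a block \emph{quiet} if all its rounds are regular and no estimate~$\nu_p$ changes in them.
By~\eqref{eq:nu}, each estimate changes at most $n-2$ times.
Hence at most $m+n(n-2)\le n^2-1$ blocks are not quiet.
We claim that a quiet block of rounds $b+1,\dots,b+j$ satisfies
\begin{equation}\label{eq:block}
\Delta(b+j)\le\lambda_n^{-(j-8m)}\,\Delta(b)\,.
\end{equation}
This is trivial for $j<2m$, so let $j\ge2m$.

Let $\nu=\min_p\nu_p(b)$ and $K=\{p:\nu_p(b)=\nu\}$.
By~\eqref{eq:nu}, the set~$K$ is closed in every round of the block.
Apply Proposition~\ref{prop:nonsplit} to the last $m$ rounds of the block, an arbitrary agent~$p$, and a member of~$K$.
It shows that $\omega_p(b+j)$ contains $\omega_r(b+j-m)$ for some $r\in K$.
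Every new position is therefore an average of candidates $y_r(t)$ with $r\in K$ and $t\ge b+j-m$.

Now merge the agents that have the same view in round~$b$.
Since all rounds of the block are regular, merged agents have the same view, and hear from the same classes, throughout the block.
The classes thus perform an execution with distinct identifiers, whose views are the truncations.
Its graphs are quotients of rooted graphs, and hence rooted.

For $r\in K$, the truncation of $\omega_r(t)$ has at most $\nu$ identifiers, by the definition of~$\nu_r(t)$.
By Lemma~\ref{lem:complete}, it occurs in a rooted execution of exactly $\nu$ agents with initial diameter at most~$\Delta(b)$.
Let $u=b+j-2m$.
If $\omega_r(t)$ contains $\omega_a(u)$, then $a\in K$.
So $y_a(u)$ and $y_r(t)$ are both positions of the HalfStep algorithm in that execution, taken in its rounds $u-b$ and $t-b$.
Theorem~\ref{thm:half} and $\lambda_\nu\ge\lambda_n$ give
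\[
\norm{y_r(t)-y_a(u)}\le22\,\lambda_n^{-(j-2m)}\,\Delta(b)\,.
\]
By Proposition~\ref{prop:nonsplit}, any two views of rounds at least $b+j-m$ contain a common view of round~$u$.
Thus any two of the selected candidates are at distance at most $44\,\lambda_n^{-(j-2m)}\Delta(b)$.
As $44\le2^6\le\lambda_n^{6m}$, this proves~\eqref{eq:block}.

Let $k$ be the number of blocks completed by round~$t$, so that $k\le\sqrt{2t}$.
These blocks cover at least $t-k$ rounds, and each has at most $k$ rounds.
The sum of $j-8m$ over the quiet ones is therefore at least
\[
t-k-(n^2-1)k-8mk\ \ge\ t-3n^2k\ \ge\ t-5n^2\sqrt t\,,
\]
where we used $8m\le2n^2$.
Multiplying the bounds~\eqref{eq:block} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For agents with memory, the dimension has no effect on the best convergence rate in rooted dynamic networks of known size, and it adds only $O(n)$ rounds to the convergence time.
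By replaying the roots of past rounds, we obtained the rate $1/\lambda_n$ in all dimensions and norms, even for anonymous agents that do not know~$n$.
This improves on the bound for Amortized MidPoint on the line as well.

We have not determined the optimal rate for $n\ge3$.
In the model of all rooted graphs, the number of rounds per halving lies between $n-2$ and $n-\frac32+\frac1{2n}$.
It also remains open whether the rate $1/\lambda_n$ can be attained with messages that do not grow with time, and whether the term $5n^2\sqrt t$ in Theorem~\ref{thm:restart} can be reduced to~$O(n)$.

\end{document}
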